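# Beyond Worst-Case Rates for Density Aggregation: The Exact Price of Confidence in Log-Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregate of probabilistic models should predict almost as well as the best member of a reference class, with high probability. When likelihood ratios are unbounded, confidence $1-\delta$ can cost much more than the usual $\log(1/\delta)/n$. Sharp rates for this cost have so far concerned the worst class of a given size. We determine it class by class. We introduce an envelope complexity $\Lambda$, defined by the normalizing constant of a local pointwise maximum of densities. For every convex model of dimension $d$, under arbitrary misspecification, the minimax excess Kullback–Leibler risk at confidence $1-\delta$ is $\Lambda\log(1/\delta)/n$, up to a factor arbitrarily close to one and an additive term of order $(d+\log(1/\delta))/n$. The upper bound extends to unions of convex models. It gives the optimal rate $(s\log(eM/s)+\log M\log(1/\delta))/n$ for $s$-sparse mixtures of $M$ arbitrary densities, with the sharp constant on the second term. Explicit examples show that misspecification can raise the price of confidence, and that mixtures cannot always attain our bound.

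## 1 Introduction

Probabilistic predictors are commonly built by combining a collection of fitted models, and are then judged by their log-likelihood on new data. Aggregation theory asks how closely such a combination can match the best element of a reference class after $n$ observations.

For a class of $M$ densities, the progressive mixture rule has expected excess risk at most $\log M/(n+1)$, with no assumption on the densities (Yang, 2000; Catoni, 2004). Guarantees that hold with probability $1-\delta$ are harder to obtain (Audibert, 2007). An event of probability $\log(1/\delta)/n$ is absent from the sample with probability about $\delta$, and the logarithmic loss on that event is unbounded.

Recent work has measured this effect in the worst case. On an alphabet of size $M$, the confidence term is of order $\log M\log(1/\delta)/n$ (Mourtada, 2025). The same holds for the worst dictionary of $M$ densities when the model is well specified (Compton et al., 2026). With bounded likelihood ratios, the factor $\log M$ disappears. We therefore ask which property of a *given* model sets the coefficient of $\log(1/\delta)/n$, and what its value is.

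We show that the answer is the envelope complexity $\Lambda$ of Definition 2.1. We assume neither bounded ratios nor a correct model. Our results are as follows.

- In Section 3.2, we prove an oracle inequality for finite unions of convex models. Its confidence term is $\Lambda\log(1/\delta)/n$, with a constant arbitrarily close to one.
- In Section 3.3, we prove a lower bound with the same constant for every convex model. This identifies the price of confidence for these models.
- In Section 4, we derive the optimal rate of sparse aggregation. We also show that misspecification, and the restriction to mixtures, can each cost a factor of order $\log M$ on particular models.

## 2 Background and notation

All densities are taken with respect to a fixed $\sigma$-finite measure. We observe $X_1,\dots,X_n$, drawn independently from an unknown density $p$. We write $P\varphi=\int\varphi p$ and $f(E)=\int_E f$. Estimators may be randomized and may return any density.

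For a class $\mathcal F$, the *minimax quantile* $Q(\mathcal F)$ is the infimum of all $t$ for which some estimator $\hat q$ satisfies

$$\Pr\Big(\mathrm{KL}(p,\hat q)-\inf_{f\in\mathcal F}\mathrm{KL}(p,f)>t\Big)\le\delta$$

for every $p$ with $\inf_{f\in\mathcal F}\mathrm{KL}(p,f)<\infty$. Throughout, we set

$$L=\log(1/\delta),\qquad \varepsilon=32L/n,\qquad \beta=1-e^{-(L-1)/n},$$

and assume $2\le L\le n/2$. Then

$$\tfrac12(1-\beta)^n>\delta,\qquad \frac{L}{4n}\le\Big(1-\frac Ln\Big)\frac{L-1}{n}\le\beta\le\frac Ln. \tag{1}$$

### 2.1 Canonical examples: model, convex and sparse aggregation

A *convex model of dimension $d$* is a family of densities $\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\theta\mapsto f_\theta(x)$ is affine for every $x$. A single density has dimension $0$.

Given a dictionary of $M$ densities, let $\mathcal M_s$ be the set of mixtures of at most $s$ of them. This is a union of $\binom Ms$ convex models of dimension $s-1$. The cases $s=1$ and $s=M$ are *model* and *convex* aggregation. The intermediate cases are *sparse* aggregation.

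### 2.2 Generalized means and the local envelope

The generalized mean of order $r>0$ of densities $g_1,\dots,g_k$ is $(\frac1k\sum_i g_i^r)^{1/r}$. Order $+\infty$ gives the pointwise maximum. For small orders, normalization can only increase the likelihood.

**Lemma 2.1 (Normalization for $r\le1$; Cooke, 1991, Chapter 11; Razafindralambo et al., 2026, Section 3).** *For $0<r\le1$, the generalized mean integrates to at most one. Its normalized version $\bar g$ therefore dominates it pointwise, and $\log\bar g\ge\frac1k\sum_i\log g_i$.*

The normalizing constant of the geometric mean of $f$ and $g$ is their affinity $A(f,g)=\int\sqrt{fg}$. We put $B(f,g)=-\log A(f,g)$ and use the standard relations

$$\|\sqrt f-\sqrt g\|_2^2=2\big(1-A(f,g)\big)\le 2B(f,g)\le \mathrm{KL}(f,g),\qquad f\le 2g+2(\sqrt f-\sqrt g)^2. \tag{2}$$

At order $+\infty$, normalization decreases the likelihood. Our complexity measure is the amount by which the neighbors of a density must be scaled down to make this loss small.

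**Definition 2.1 (Envelope complexity).** For a finite family $\mathcal G$ of densities and a density $g$, let

$$U=\max_{f\in\mathcal G}e^{-B(f,g)/\varepsilon}f,\qquad \lambda(\mathcal G,g)=\min\Big\{\lambda\ge0:\int\max(g,e^{-\lambda}U)\le1+\varepsilon\Big\}.$$

The envelope complexity $\Lambda(\mathcal F)$ is the supremum of $\lambda(\mathcal G,g)$ over all finite $\mathcal G\subset\mathcal F$ and all densities $g$.

The minimum exists because the integral is continuous in $\lambda$ and decreases to one. The quantity $\Lambda(\mathcal F)$ depends on $n$ and $\delta$ only through $L/n$.

We also need an elementary inequality for midpoints.

**Lemma 2.2 (Midpoint inequality).** *If $\rho\ge0$ and $P\rho\le1$, then*

$$P\sqrt{\tfrac{2}{1+\rho}}\le 2-P\sqrt\rho\qquad\text{and}\qquad P\log\tfrac2{1+\rho}\le2(1-P\sqrt\rho).$$

*Proof.* Using $\sqrt y\le(1+y)/2$ and $(1+\sqrt\rho)^2\le2(1+\rho)$,

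$$\sqrt{\tfrac2{1+\rho}}-1\le\frac{1-\rho}{4}+\frac{(1-\rho)^2}{4(1+\rho)}\le\frac{1-\rho}4+\frac{(1-\sqrt\rho)^2}{2}=1-\sqrt\rho+\frac{\rho-1}4 .$$

Integrating gives the first claim. The second follows from $\log y\le2(\sqrt y-1)$. ∎

### 2.3 Related work

The closest work is Compton et al. (2026). For well-specified models, they obtain the worst-case rates $L\log M/n$ for $\mathcal M_1$ and $(M+L\log M)/n$ for $\mathcal M_M$. The matching lower bounds are due to Mourtada (2025) and van der Hoeven et al. (2025). Their bounds under misspecification carry additional logarithms of $n$, and they leave the optimal rates open. We follow their outline of localizing, smoothing and then aggregating. Our localization remains valid under misspecification, and our smoothing adapts to the model.

Under boundedness assumptions, deviation bounds for Kullback–Leibler aggregation appear in Butucea et al. (2017). Dalalyan and Sebbar (2018) also treat sparse mixtures, under further conditions on the dictionary. Mourtada (2025) studies sparse distributions on a finite alphabet. The conversion of sequential predictors into high-probability estimators is developed by van der Hoeven et al. (2023). Our Lemma 3.3 is a version with a one-sided ratio bound and a sharp constant, based on the Soft-Bayes update of Orseau et al. (2017).

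The normalized maximum goes back to Shtarkov (1987). Weighted and conditional variants enter the risk bounds of Grünwald and Mehta (2019) and Mourtada and Gaïffas (2022). We also use the Augustin mean (see Nakiboğlu, 2019) and the bounded surrogate of the logarithm from Baraud and Birgé (2018).

## 3 The price of confidence of a given model

We first bound $\Lambda$ in Section 3.1. Section 3.2 constructs an estimator whose confidence term is $L\Lambda/n$. Section 3.3 shows that this term cannot be reduced on a convex model.

### 3.1 Is the envelope complexity finite?

It is at most logarithmic in the linear dimension of the class.

**Proposition 3.1 (Dimension bound).** *If $\mathcal F$ spans a linear space of dimension at most $D$, then $\Lambda(\mathcal F)\le\log(2D)$.*

*Proof.* Fix $\mathcal G$ and $g$, and write $w_f=e^{-B(f,g)/\varepsilon}$. By (2),

$$w_ff\le 2g+2e_f,\qquad\text{where } e_f=w_f(\sqrt f-\sqrt g)^2\ \text{ and }\ \int e_f\le\sup_{b\ge0}2be^{-b/\varepsilon}\le\varepsilon. \tag{3}$$

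Among the vectors $w_ff$, choose a basis of their span with maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Call its index set $J$, so that $|J|\le D$.

By Cramer's rule, every $w_ff$ has coordinates in $[-1,1]$ in this basis. The basis vectors are nonnegative, so $U\le\sum_{f\in J}w_ff$. Hence $U/(2D)\le g+\frac1D\sum_{f\in J}e_f$, and the last term has integral at most $\varepsilon$. ∎

### 3.2 How much does confidence cost at most?

**Theorem 3.1 (Oracle inequality).** *Let $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_K$, where $\mathcal F_k$ is a convex model of dimension $d_k$. Let $\pi_k>0$ with $\sum_k\pi_k\le1$, and put $\Delta_k=d_k+\log(1/\pi_k)$. Fix $\alpha\in(0,1/8]$, and call $k$ admissible if $\Delta_k+L\le\alpha n/150$.*

*There is an estimator $\hat q$ such that, for every density $p$, with probability at least $1-\delta$,*

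$$\mathrm{KL}(p,\hat q)\le\min_{k\text{ admissible}}\Big\{\min_{f\in\mathcal F_k}\mathrm{KL}(p,f)+\frac{90(\Delta_k+L)}{\alpha n}\Big\}+(1+5\alpha)\frac{(L+2)\,\Lambda(\mathcal F)}{n}.$$

The proof combines three lemmas, which are proved in Appendices A to C. In each of them, $u>0$ is a confidence parameter and the construction does not depend on $p$. The first lemma replaces a convex model by a finite list.

**Lemma 3.1 (Short lists).** *Let $\mathcal C$ be a convex model of dimension $d$ with $\min_{\mathcal C}\mathrm{KL}(p,\cdot)<\infty$. From $m$ observations one can draw a list of $\lceil e^{2d+3u}\rceil$ elements of $\mathcal C$ that, with probability at least $1-3e^{-u}$, contains an $f$ with*

$$\mathrm{KL}(p,f)\le\min_{\mathcal C}\mathrm{KL}(p,\cdot)+2d/m.$$

In the next two lemmas, $\mathcal G$ is a finite list with positive prior probabilities $\pi_f$, and $f\in\mathcal G$ is any fixed element with $\mathrm{KL}(p,f)<\infty$. The constructions do not depend on this element.

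**Lemma 3.2 (Anchor).** *From $m$ observations one can build a density $g$, a normalized mean of order $1/2$, with $B(f,g)<\infty$ and the following property. If $a=(\log(1/\pi_f)+u)/m\le1/8$, then with probability at least $1-e^{-u}$,*

$$P\log\frac{2f}{f+g}\le4a-\frac{B(f,g)}8 .$$

The negative term is the main point. Under misspecification, the anchor need not be close to the best density. The lemma says that any distance between them yields a proportional gain in log-likelihood.

**Lemma 3.3 (Final averaging).** *Let $h$ be a density and $\eta\in(0,1)$. From $m'$ observations one can build a density $\hat q$ with the following property. If $f\le(R-1)h$ for some $R$, which need not be known, then with probability at least $1-e^{-u}$,*

$$P\log\frac{f+h}{2\hat q}\le\frac{\log(1/\pi_f)}{\eta m'}+\frac{u(1+\log R)}{(1-\eta)m'} .$$

*Proof of Theorem 3.1.* Set $u=L+\log5$, so that $u\le L+2\le2L$. Split the sample into blocks of sizes $m$, $m$ and $m'=n-2m$, where $m=\lfloor\alpha n\rfloor$. The estimator has four steps.

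1. On the first block, apply Lemma 3.1 to each $\mathcal F_k$. Let $\mathcal G$ be the concatenation of the lists. Spread the weight $\pi_k$ evenly over the $k$-th list, and normalize.
2. On the second block, build the anchor $g$ of Lemma 3.2.
3. With $U$ and $\lambda=\lambda(\mathcal G,g)$ as in Definition 2.1, let $h$ be the normalized version of $\max(g,e^{-\lambda}U)$.
4. On the third block, apply Lemma 3.3 with this $h$ and $\eta=\alpha$.

Let $k$ attain the minimum in the theorem, which we may assume finite. This index is not random. Let $f$ be the element of the $k$-th list provided by Lemma 3.1. Since $m\ge\alpha n/2$,

$$\log(1/\pi_f)+u\le 2\Delta_k+4u+1\le9(\Delta_k+L),\qquad a\le\frac{18(\Delta_k+L)}{\alpha n}\le\frac18 .$$

Write $B=B(f,g)$. The normalizing constant in step 3 is at most $1+\varepsilon\le2$. Therefore

$$h\ge\frac{g}{1+\varepsilon},\qquad f\le2e^{\lambda+B/\varepsilon}h,$$

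and Lemma 3.3 applies with $R=3e^{\lambda+B/\varepsilon}$.

Apply each lemma conditionally on the earlier steps. With probability at least $1-5e^{-u}=1-\delta$, all three conclusions hold, and

$$\begin{aligned}\mathrm{KL}(p,\hat q)-\mathrm{KL}(p,f)&=P\log\frac{2f}{f+h}+P\log\frac{f+h}{2\hat q}\\&\le\varepsilon+4a-\frac B8+\frac{\log(1/\pi_f)}{\alpha m'}+\frac{u\,(3+\lambda+B/\varepsilon)}{(1-\alpha)m'} .\end{aligned}$$

We have $(1-\alpha)m'\ge(1-3\alpha)n\ge n/(1+5\alpha)\ge n/2$. The positive term in $B$ is thus at most $4LB/(\varepsilon n)=B/8$, and the negative term cancels it. The term in $\lambda$ is at most $(1+5\alpha)(L+2)\Lambda(\mathcal F)/n$.

The remaining terms, together with the $2d_k/m$ of Lemma 3.1, satisfy

$$\frac{2d_k}m+\varepsilon+4a+\frac{\log(1/\pi_f)}{\alpha m'}+\frac{3u}{(1-\alpha)m'}\le\frac{4\Delta_k+4L+(72+12)(\Delta_k+L)+2L}{\alpha n}.$$

This is at most $90(\Delta_k+L)/(\alpha n)$. ∎

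### 3.3 Unseen events make this cost unavoidable

The lower bound hides a small amount of mass in one of many regions. With probability greater than $\delta$, the sample gives no indication of which region was chosen.

**Lemma 3.4 (Hidden mass).** *Let $\nu$ be a density and $\lambda\in\mathbb R$. Let $f_1,\dots,f_k\in\mathcal F$, and let $E_1,\dots,E_k$ be disjoint sets with union $E$. Suppose that the numbers*

$$\omega_i=e^{-\lambda-\mathrm{KL}(\nu,f_i)/\beta}f_i(E_i)$$

*are positive and that $\omega=\sum_i\omega_i\ge\max\{\beta,\nu(E)\}$. Then $Q(\mathcal F)\ge\beta(\lambda-2)$.*

*Proof.* Let $p_i=(1-\beta)\nu+\beta f_i\mathbf 1_{E_i}/f_i(E_i)$. By convexity, $\mathrm{KL}(p_i,f_i)<\infty$.

Consider a density $q$ with $\mathrm{KL}(p_i,q)<\infty$, since any other output has infinite excess risk. Put $y=\mathrm{KL}(\nu,q)/\beta$. Jensen's inequality on $E_i$ and $\beta\le1/2$ give

$$\begin{aligned}\mathrm{KL}(p_i,q)-\mathrm{KL}(p_i,f_i)&\ge(1-\beta)\big(\mathrm{KL}(\nu,q)-\mathrm{KL}(\nu,f_i)\big)+\beta\log\frac{f_i(E_i)}{q(E_i)}\\&\ge\beta\Big(\lambda+\frac y2-\log\frac{q(E_i)}{\omega_i}\Big).\end{aligned}\tag{4}$$

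Now draw $i$ with probability $\omega_i/\omega$, and draw the sample from $p_i$. With probability $(1-\beta)^n$, every observation comes from the component $\nu$. Conditionally on this event, $i$ keeps its law and is independent of the output $q$.

By Markov's inequality and (2), with conditional probability at least $1/2$,

$$\frac{q(E_i)}{\omega_i}\le\frac{2q(E)}{\omega}\le\frac{4\nu(E)+4\beta y}{\omega}\le4(1+y).$$

Since $y/2-\log(4(1+y))\ge-2$ for all $y\ge0$, the bound (4) is then at least $\beta(\lambda-2)$. By (1), this happens with probability greater than $\delta$ for at least one $i$. ∎

**Theorem 3.2 (Lower bound).** *Let $\mathcal F$ be any class, and let $\mathcal F'$ contain all mixtures of two elements of $\mathcal F$. Then*

$$Q(\mathcal F')\ge\beta\,(\Lambda(\mathcal F)-13).$$

*Proof.* Since $Q\ge0$, we may assume $\Lambda(\mathcal F)>0$. Take $0\le\lambda<\Lambda(\mathcal F)$. By Definition 2.1, there are $\mathcal G$ and $g$ such that the set $E=\{e^{-\lambda}U>g\}$ satisfies

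$$T:=\int_Ee^{-\lambda}U>g(E)+\varepsilon .$$

Partition $E$ into cells $E_i$ according to the element $f_i$ that attains the maximum in $U$, and discard null cells. Each remaining $B_i=B(f_i,g)$ is finite. Let $\nu$ be a remaining $f_i$ with the smallest $B_i$, and call this value $B_0$. The triangle inequality and (2) give $\|\sqrt\nu-\sqrt{f_i}\|_2^2\le8B_i$.

Put $\gamma=\beta/(32\varepsilon)\le1/2$ and $f_i'=(1-\gamma)\nu+\gamma f_i\in\mathcal F'$. By convexity, and by Lemma 2.2 applied under $\nu$ with $\rho=f_i/\nu$,

$$\mathrm{KL}(\nu,f_i')\le2\gamma\,\mathrm{KL}\Big(\nu,\frac{\nu+f_i}2\Big)\le2\gamma\|\sqrt\nu-\sqrt{f_i}\|_2^2\le\frac{\beta B_i}{2\varepsilon}.$$

We apply Lemma 3.4 to the densities $f_i'$, with $\lambda'=\lambda-\log(8/\gamma)$. Its weights satisfy $\omega_i\ge8e^{B_i/(2\varepsilon)}\int_{E_i}e^{-\lambda}U$. Since $T>\varepsilon$,

$$\omega\ge8e^{B_0/(2\varepsilon)}T\ge8T+4B_0 .$$

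We also have $\beta\le T$, and $\nu(E)\le2g(E)+4B_0\le2T+4B_0$ by (2). The lemma therefore gives $Q(\mathcal F')\ge\beta(\lambda'-2)$.

Finally, (1) gives $8/\gamma=256\varepsilon/\beta\le2^{15}\le e^{11}$. Letting $\lambda\uparrow\Lambda(\mathcal F)$ completes the proof. ∎

A convex model contains its own mixtures, so the two bounds meet.

**Theorem 3.3 (Exact price of confidence).** *Let $\mathcal F$ be a convex model of dimension $d$, and let $\alpha\in(0,1/8]$ satisfy $d+L\le\alpha n/150$. Then*

$$\Big|\,Q(\mathcal F)-\frac{L\Lambda(\mathcal F)}n\Big|\le5\alpha\,\frac{L\Lambda(\mathcal F)}{n}+\frac{91(d+L)}{\alpha n}.$$

*Proof.* Proposition 3.1 gives $\Lambda\le\log(2d+2)\le d+L$. The upper bound is Theorem 3.1 with $K=1$, because $2(1+5\alpha)\Lambda\le(d+L)/\alpha$. For the lower bound, Theorem 3.2 and (1) give $nQ\ge(1-\alpha)L\Lambda-\Lambda-13L$. ∎

Consider any sequence of convex models with $d+L=o(n)$ and $d+L=o(L\Lambda)$. Letting $\alpha$ tend slowly to zero, we obtain

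$$Q(\mathcal F)=(1+o(1))\,\frac{\Lambda(\mathcal F)\log(1/\delta)}{n}.$$

Thus, whenever the minimax quantile is much larger than the classical rate $(d+L)/n$, the envelope complexity determines it to first order.

## 4 Consequences for aggregation

In the discrete examples below, $\mathbf 1_j$ denotes the point mass at $j$.

### 4.1 Sparsity and confidence are paid for separately

**Corollary 4.1 (Sparse aggregation).** *For every dictionary of $M$ densities and every $\alpha\in(0,1/8]$, there is an estimator with the following property. For every $p$, with probability at least $1-\delta$, simultaneously for all $s\le M$ with $3s\log(eM/s)+L\le\alpha n/150$,*

$$\mathrm{KL}(p,\hat q)\le\min_{f\in\mathcal M_s}\mathrm{KL}(p,f)+\frac{300\,(s\log(eM/s)+L)}{\alpha n}+(1+5\alpha)\frac{L\log M}{n}.$$

*Conversely, if $M\ge150$ and $s\le\min(M,n)$, then for an absolute constant $c>0$,*

$$\sup_{\text{dictionaries}}Q(\mathcal M_s)\ge\max\Big\{\beta(\log M-4),\ \frac{c\,s\log(eM/s)}n\Big\}.$$

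*Proof.* Apply Theorem 3.1 to the convex hulls of all nonempty subsets of the dictionary. Give each subset of size $s$ the weight $2^{-s}/\binom Ms$, so that its complexity satisfies $\Delta\le3s\log(eM/s)$. Proposition 3.1 gives $\Lambda\le\log(2M)$, and the upper bound follows from $\log M\le s\log(eM/s)$. The converse is proved in Appendix D. ∎

In this range, the minimax rate is therefore $(s\log(eM/s)+L\log M)/n$, and it is attained without knowing $s$. If moreover $M\to\infty$, $L/s\to\infty$ and $s\log(eM/s)+L=o(n)$, the worst-case quantile is $(1+o(1))L\log M/n$. The endpoints $s=1$ and $s=M$ give the misspecified rates asked for by Compton et al. (2026).

For a particular dictionary, $\Lambda(\mathcal M_s)$ replaces $\log M$. It bounds the confidence term of $\mathcal M_s$ from above by Theorem 3.1, and that of $\mathcal M_{2s}$ from below by Theorem 3.2.

### 4.2 Misspecification can raise the price

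Let $\mathcal F$ be the convex hull of the densities $(1-\gamma)\mathbf 1_0+\gamma\mathbf 1_j$ for $1\le j\le M$, where $0<\gamma\le\min(\varepsilon,1/2)$. Then

$$\log(M\gamma/\varepsilon)-1\le\Lambda(\mathcal F)\le\log(4+2M\gamma/\varepsilon).$$

For the lower bound, take $g=\mathbf 1_0$ and let $\mathcal G$ be the set of vertices. Each has $B(f,g)\le\gamma\le\varepsilon$, so $\int\max(g,e^{-\lambda}U)\ge1+e^{-\lambda-1}M\gamma$. For the upper bound, let $f\in\mathcal G$ have the largest weight $w_f$. Then $U\le w_ff+\gamma\sum_{j\ge1}\mathbf 1_j$, and (3) applies. Up to an additive constant, $\Lambda$ thus takes every value between $0$ and $\log M$.

Now choose $\gamma=L/(n\log M)$, with $M$ large. If $p\in\mathcal F$, the uniform mixture of the vertices has risk at most $\gamma\log M=L/n$, without using any data. For arbitrary $p$, Theorem 3.2 gives $Q(\mathcal F)\ge cL\log M/n$. Misspecification therefore multiplies the minimax quantile of this model by a factor of order at least $\log M$.

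### 4.3 Mixtures can overpay

Let $\mathcal F=\{f_j=\frac12(\mathbf 1_0+\mathbf 1_j):1\le j\le M\}$. The square roots of these densities are at mutual distance one. For any $g$, all but at most one of them therefore satisfy $B(f_j,g)\ge1/8$.

Once $n$ is large enough that $Me^{-1/(8\varepsilon)}\le\varepsilon$, (3) gives $\Lambda(\mathcal F)\le\log4$. For all large $n$, Theorem 3.1 then yields

$$Q(\mathcal F)=O\big((\log M+L)/n\big).$$

In contrast, suppose that an estimator always returns a mixture $\sum_j\theta_jf_j$. Under $p=(1-\beta)\mathbf 1_0+\beta\mathbf 1_j$, its excess risk is $\beta\log(1/\theta_j)$. Draw $j$ uniformly. With probability at least $\frac12(1-\beta)^n>\delta$, the sample contains only zeros and $\theta_j\le2/M$. The excess risk is then at least $\beta\log(M/2)$, which is of order $L\log M/n$.

An estimator that satisfies Theorem 3.1 must therefore sometimes leave the convex hull of the class. Ours does so in steps 2 and 3.

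## 5 Conclusion

We identified the coefficient of $\log(1/\delta)/n$ in misspecified density estimation under logarithmic loss. For convex models it is the envelope complexity, with leading constant one. The same quantity gives an upper bound for unions of convex models, and hence the optimal rate of sparse aggregation.

Two questions remain. For a nonconvex class, our lower bound concerns the class enlarged by two-component mixtures, so it does not characterize the original class. Our estimator also uses lists of exponential size, and we do not know whether Theorem 3.3 can be attained in polynomial time.

# Supplementary Material

The remaining proofs are organized as follows.

- Appendix A analyzes a sequential reweighting scheme and proves Lemma 3.3.
- Appendix B constructs the anchor of Lemma 3.2.
- Appendix C constructs the lists of Lemma 3.1.
- Appendix D proves the converse in Corollary 4.1.

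## A Sequential reweighting

Fix $\eta\in(0,1)$ and start from $w_1=\pi$. At time $t$, choose functions $\rho_{t,f}\ge0$ that depend only on the past and satisfy $\sum_fw_{t,f}\rho_{t,f}\le1$ everywhere. After observing $X_t$, set

$$w_{t+1,f}\propto w_{t,f}\big(1-\eta+\eta\rho_{t,f}(X_t)\big).$$

**Lemma A.1 (Reweighting inequality).** *For fixed $f$ and $\kappa>0$, with probability at least $1-e^{-u}$,*

$$\sum_{t=1}^mP\big[1-(1-\eta+\eta\rho_{t,f})^{-\kappa}\big]\le\kappa\log(1/\pi_f)+u .$$

*Proof.* Let $V_t=(1-\eta+\eta\rho_{t,f})^{-\kappa}$. The normalizing constants of the updates are at most one, and $w_{m+1,f}\le1$. Hence $\prod_tV_t(X_t)\ge\pi_f^\kappa$.

Since $ye^{1-y}\le1$, the partial products of $V_t(X_t)e^{1-PV_t}$ form a nonnegative supermartingale starting at one. By Markov's inequality, the full product is at most $e^u$ with probability at least $1-e^{-u}$. Taking logarithms gives the claim. ∎

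**Proof of Lemma 3.3.** Let $c_f=(f+h)/2$ and $q_t=\sum_fw_{t,f}c_f$. Run the scheme with $\rho_{t,f}=c_f/q_t$, using the value $0$ where $q_t=0$. Return $\hat q=\frac1{m'}\sum_tq_t$. Since $q_t\ge h/2$, the fixed element $f$ satisfies $\rho_{t,f}\le R$.

Put $b=(1+\log R)/(1-\eta)$ and $\kappa=1/(\eta b)$. We claim that

$$\log\rho\le b\big[1-(1-\eta+\eta\rho)^{-\kappa}\big]\qquad\text{for }0<\rho\le R. \tag{5}$$

With $\ell=\log\rho<b$, this is equivalent to

$$\Phi(\ell):=\frac1\eta\log(1-\eta+\eta e^\ell)+b\log\Big(1-\frac\ell b\Big)\ge0 .$$

We have $\Phi(0)=0$ and

$$\Phi'(\ell)=\frac1{\eta+(1-\eta)e^{-\ell}}-\frac1{1-\ell/b}.$$

This derivative has the sign of $1-e^{-\ell}-\ell/(1+\log R)$. For $\ell\le0$ it is nonpositive, because $1-e^{-\ell}\le\ell$. For $0\le\ell\le\log R$ it is nonnegative, because $1-e^{-\ell}\ge\ell/(1+\ell)$. This proves (5).

Lemma A.1 and (5) give $\sum_tP\log(c_f/q_t)\le\log(1/\pi_f)/\eta+bu$. Divide by $m'$ and apply Lemma 2.1 with $r=1$. ∎

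## B The anchor: proof of Lemma 3.2

**A self-consistent mean of order $1/2$.** For every positive probability vector $w$ on $\mathcal G$, there is a density $g_w$ with

$$\sqrt{g_w}=\sum_fw_f\frac{\sqrt f}{A(f,g_w)} . \tag{6}$$

To see this, maximize $\sum_fw_f\log\langle\sqrt f,v\rangle-\|v\|_2^2/2$ over those $v$ in the span of the $\sqrt f$ for which all the inner products are positive. This set is nonempty. The objective is strictly concave and tends to $-\infty$ at the boundary and at infinity.

The unique maximizer satisfies $v=\sum_fw_f\sqrt f/\langle\sqrt f,v\rangle$, so $v\ge0$. Taking the inner product with $v$ gives $\|v\|_2=1$. Thus $g_w=v^2$ solves (6).

**Construction.** For a density $q$, define

$$\sigma_f(q)=\Big(\frac{\sqrt f}{A(f,q)\sqrt q}\Big)^{1/2},$$

with the value $0$ where $f=0$. Run the scheme of Appendix A with $\eta=1/2$, $g_t=g_{w_t}$ and $\rho_{t,f}=\sigma_f(g_t)$. By (6), $\sum_fw_{t,f}\rho_{t,f}^2\le1$, so Jensen's inequality gives the required condition.

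Let $g$ be the normalized mean of order $1/2$ of $g_1,\dots,g_m$. It is positive wherever $f$ is, so $B:=B(f,g)<\infty$.

**From the sequence to its mean.** Put $\psi(\sigma)=(\sigma-1)/(\sigma+1)$. By Lemma A.1 with $\kappa=1$, with probability at least $1-e^{-u}$,

$$\frac1m\sum_tP\psi(\sigma_f(g_t))\le a .$$

Lemma 2.1 gives $\sqrt g\ge\frac1m\sum_t\sqrt{g_t}$, and hence $A(f,g)\ge\frac1m\sum_tA(f,g_t)$. On the set $\{f>0\}$, which has full probability under $p$, the Cauchy–Schwarz inequality yields

$$\frac1{\sigma_f(g)}\ge\frac1m\sum_t\frac1{\sigma_f(g_t)} .$$

The map $x\mapsto\psi(1/x)=2/(1+x)-1$ is convex and decreasing. Therefore $P\psi(\sigma_f(g))\le a$.

**From the surrogate to the log-likelihood.** Let $y=\log(f/g)+2B$ and $\tau=\tanh(y/8)$. Then $\psi(\sigma_f(g))=\tau$, so $P\tau\le a$.

The function $\varphi(z)=\log(2/(1+e^{-z}))$ is concave, with $\varphi'(z)=1/(1+e^z)=(1-\tanh(z/2))/2$. Hence

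$$\log\frac{2f}{f+g}=\varphi(y-2B)\le\varphi(y)-B\big(1-\tanh(y/2)\big).$$

We bound the two terms separately.

- We have $\varphi(y)\le4\tau$. Both sides vanish at $y=0$. The derivative of the right side, $1/(1+\cosh(y/4))$, is at least $\varphi'(y)$ for $y\ge0$ and at most $\varphi'(y)$ for $y\le0$.
- We have $1-\tanh(y/2)\ge\frac14-\tau$. For $y\le0$, this follows from $\tanh(y/2)\le\tau$. For $y\ge0$, concavity gives $\tanh(y/2)\le4\tau$, so $1-\tanh(y/2)\ge\frac14(1-\tanh(y/2))\ge\frac14-\tau$.

Integrating and using $a\le1/8$, we conclude that

$$P\log\frac{2f}{f+g}\le(4+B)a-\frac B4\le4a-\frac B8 .\qquad∎$$

## C Short lists: proof of Lemma 3.1

The argument combines a tempered posterior (Zhang, 2006) with the shrinkage of convex sets used for universal portfolios (Blum and Kalai, 1999). A related volume argument appears in Compton et al. (2026).

The case $d=0$ is immediate, so let $d\ge1$. Draw the list independently from the distribution on $\Theta$ with density proportional to $\prod_{t\le m}f_\theta(X_t)^{1/2}$. If this function integrates to zero, use the uniform distribution.

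**A convex set of good parameters.** By lower semicontinuity, $\mathrm{KL}(p,f_\theta)$ has a minimizer $\theta^*$. Put $\rho_\theta=f_\theta/f_{\theta^*}$. Optimality gives $t^{-1}P\log(1+t(\rho_\theta-1))\le0$ for $0<t\le1/2$. Monotone convergence as $t\downarrow0$ yields $P\rho_\theta\le1$, as in Li (1999).

The function $H(\theta)=1-P\sqrt{\rho_\theta}$ is therefore convex, takes values in $[0,1]$, and vanishes at $\theta^*$. Let $S=\{H\le d/m\}$, which has positive volume $V$, and let $S'=(\theta^*+S)/2$. By Lemma 2.2, every $\theta\in S'$ satisfies

$$P\rho_\theta^{-1/2}\le1+d/m,\qquad \mathrm{KL}(p,f_\theta)\le\mathrm{KL}(p,f_{\theta^*})+2d/m .$$

It remains to show that the list meets $S'$.

**Its posterior mass.** The sampling density is proportional to $W(\theta)=\prod_t\rho_\theta(X_t)^{1/2}$. By convexity, $\operatorname{vol}\{mH\le t\}\le\max(1,t/d)^dV$. Hence

$$\mathbb E\int_\Theta W\le\int_\Theta e^{-mH}=\int_0^\infty e^{-t}\operatorname{vol}\{mH\le t\}\,dt\le\Big(1+\frac{d!}{d^d}\Big)V\le2V .$$

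We also have $\mathbb E\int_{S'}W^{-1}\le e^d\operatorname{vol}(S')$. By Markov's inequality, with probability at least $1-2e^{-u}$, neither integral exceeds $e^u$ times its bound.

On this event, the Cauchy–Schwarz inequality gives

$$\int_{S'}W\ge\frac{\operatorname{vol}(S')^2}{\int_{S'}W^{-1}}\ge2^{-d}Ve^{-d-u}.$$

Each draw thus lies in $S'$ with probability at least $\frac12e^{-2d-2u}$. The whole list misses $S'$ with probability at most $\exp(-e^u/2)\le e^{-u}$. ∎

## D Worst-case lower bounds for sparse aggregation

Bounds of this order are due to Mourtada (2025). We include short proofs that cover randomized estimators and keep track of the constant in the confidence term.

**The confidence term.** Take the dictionary $f_j=(1-\beta)\mathbf 1_0+\beta\mathbf 1_j$ for $1\le j\le M$. Apply Lemma 3.4 with $\nu=\mathbf 1_0$, $E_j=\{j\}$ and $\lambda=\log M-2$. Since $\mathrm{KL}(\nu,f_j)\le2\beta$, we have $\omega\ge\beta$, while $\nu(E)=0$. Hence $Q(\mathcal M_s)\ge\beta(\log M-4)$. For $M\ge150$ this is at least $\beta(\log M)/5$, which also gives the second bound when $s=1$.

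**The sparsity term.** Let $s\ge2$, and take the dictionary of point masses on $\{0,\dots,M-1\}$. Put

$$k=\min\{s-1,\lfloor(M-1)/8\rfloor\},\qquad b=\lfloor(M-1)/k\rfloor\ge8,\qquad a=1/(4n).$$

Form $k$ disjoint blocks of $b$ nonzero atoms. Choose one atom in each block, independently and uniformly. Let $p$ give mass $a$ to each chosen atom and the remaining mass to $0$, so that $p\in\mathcal M_s$.

The expected number of nonzero observations is $k/4$. With probability at least $1/2$, at least $k/2$ blocks are therefore unobserved. Given the sample and the output $q$, the chosen atoms of these blocks remain independent and uniform.

Write $\mathrm{KL}(p,q)=\sum_x[p\log(p/q)-p+q]$, a sum of nonnegative terms. Suppose that $q$ gives total mass $v$ to an unobserved block. With probability at least $1/2$, it gives at most $2v/b$ to the chosen atom. The block then contributes at least

$$a\log\frac{ab}{2v}-a+v\ge a\log\frac b2 .$$

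With conditional probability at least $1/2$, this happens for at least half of the unobserved blocks. Hence $\mathrm{KL}(p,q)\ge k\log(b/2)/(16n)$ with probability at least $1/4>\delta$, and the same holds for some fixed choice of atoms.

If $k=s-1$, then $k\ge s/2$ and $b/2\ge\max\{4,M/(8s)\}$. Otherwise $k\ge M/10$, while $s\log(eM/s)\le M$. In both cases, $k\log(b/2)$ is at least a constant multiple of $s\log(eM/s)$. ∎
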